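# Ambiguity and the Identification of Hyperedge-Replacement Grammars of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperedge-replacement grammars, identification in the limit, ambiguity, finite elasticity

## Abstract

A bound on the occurrences of terminals limits the number of productions of a lexicalized hyperedge-replacement grammar, but not the rank of its nonterminals. We ask what can be learned from positive data when the rank is unbounded and tentacles may share nodes.

We show that the unambiguous grammars with boundedly many productions are identifiable in the limit, provided they generate finitely many hypergraphs of each size. This class has infinite elasticity, and the proof counts derivations instead. Allowing a single ambiguous hypergraph destroys learnability. With no restriction on ambiguity, two productions, each with its own terminal, encode every context-free language.

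## 1. Introduction

Costa Florêncio (2009) studies *k-HR grammars*. These are hyperedge-replacement (HR) grammars in which every production contains a terminal and no terminal occurs more than k times. He argues that their languages have finite elasticity and can therefore be learned from hypergraphs.

The bound k says nothing about the number of tentacles of a nonterminal. This is harmless if tentacles must go to distinct nodes, because each example then bounds the ranks used to derive it. That paper imposes no such condition, however. It takes its definitions from Habel (1992), where distinctness is a normal form, and conversion to this normal form multiplies the productions. So how much can a grammar hide in its tentacles, and what remains learnable? We give three answers.

1. **Unambiguous grammars remain learnable** (Theorem 2). It suffices to bound the number of productions and to exclude infinitely many hypergraphs of one size. Ranks are unrestricted, and productions need not contain terminals.
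2. **One ambiguous hypergraph is too many** (Corollary 2). We also determine exactly which k-HR languages have tell-tales (Theorem 3). In particular, Corollary 1 of (Costa Florêncio, 2009) is false without the distinctness convention, although it is true with it.
3. **Two productions are universal** (Theorem 4). Up to a fixed encoding and a fixed set of extra graphs, every context-free language is generated by a 1-HR grammar with two productions.

### 1.1. Earlier work

Learnability from a bound on the number of rules goes back to Shinohara (1994), and to Kanazawa (1998) for categorial grammars. Both prove finite elasticity, using the fact that only finitely many rules can take part in deriving a given example. Both the fact and the conclusion fail here.

Recent positive results bound the rank explicitly. Shoudai et al. (2026) learn graph languages of bounded degree and interface rank, using membership queries. Kuriyama (2026) learns multiple context-free languages of bounded fan-out under a substitutability condition. We know of no earlier learnability theorem for bounded numbers of HR productions in which neither the class nor the examples bound the rank. Unlike these two papers, we make no claim about efficiency.

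We borrow several ideas. Our learner has the form of Angluin's (1980). Semenov (1973) compared nested unambiguous languages by counting. Engelfriet and Heyker (1991) used tentacles to carry the moves of a tree-walking device. Crespi Reghizzi and San Pietro (2012; 2021) spread the code of a state over a long block to keep an alphabet small.

## 2. HR Grammars and Their Skeletons

Fix a finite set T of terminal labels, each of positive rank. Nonterminal labels may have any rank. A *hypergraph* has finitely many nodes, finitely many labelled hyperedges and a sequence of external nodes. A hyperedge whose label has rank r has r tentacles, each attached to a node. Both attachment nodes and external nodes may repeat. Isomorphic hypergraphs are regarded as equal.

The *size* of a terminal hypergraph is its number of hyperedges, and its *content* is the multiset of their labels. We write $L^{\le b}$ for the set of members of L of size at most b.

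A *production* A → H has a right-hand side H whose external sequence has length rank(A). A *grammar* consists of finitely many productions and an *axiom*, which is a hypergraph without external nodes. The axiom and the productions are its *rules*. A grammar is

- *lexicalized* if every production contains a terminal hyperedge;
- *k-HR* if it is lexicalized and each terminal occurs at most k times in its rules;
- *well-formed* if, in every rule, the external nodes are distinct and so are the attachment nodes of each nonterminal hyperedge.

A k-HR grammar has at most k|T| productions. Some authors, such as Drewes et al. (1997), build distinctness into the definitions.

A reader who prefers a start symbol can turn the axiom into a production, adding an isolated edge with a new label. Our counterexamples then have one more production.

### 2.1. Derivations

Order the nonterminal hyperedges of each rule. A *derivation tree* has the axiom at its root. A position whose rule has nonterminal hyperedges $e_1,\dots,e_n$ has n children, and the i-th child carries a production for the label of $e_i$. An *A-tree* is defined in the same way, with a production for A at its root.

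The *yield* G(τ) of a derivation tree τ is built from one copy of the right-hand side at each position. We identify the attachment sequence of each $e_i$ with the external sequence of the i-th child, and delete the nonterminal hyperedges. The language L(G) is the set of yields. The grammar is *unambiguous* if different trees have different yields.

The *skeleton* of a grammar retains, for each rule, only its left-hand side, its multiset of terminal labels and its list of nonterminal labels. Nodes and nonterminal ranks are forgotten. The skeleton determines the derivation trees and the contents of their yields.

The *weight* of a rule or tree is its number of terminal occurrences. For a skeleton Γ, let $c_\Gamma(s)$ be the number of derivation trees of weight s. We call Γ, and any grammar with this skeleton, *finitary* if all these numbers are finite. Every lexicalized grammar is finitary. So is every unambiguous grammar whose hypergraphs have no isolated nodes.

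A skeleton is finitary exactly when no branch of a derivation tree has two positions with the same nonterminal and subtrees of equal weight. This is the usual decidable test for cycles in a context-free grammar. In a finitary grammar with m productions, trees of weight s therefore have height at most m(s+1). Hence $c_\Gamma(s)$ and the finite set $L(G)^{\le s}$ are computable.

## 3. Learnability

A *text* for a nonempty language is an infinite sequence that lists exactly its members. A learner *identifies* the language if, on every text for it, its conjectures converge to one grammar for it. A class is *identifiable* if one computable learner identifies all its nonempty members (Gold, 1967).

### 3.1. Tell-tales and finite elasticity

**Definition 1.** A *tell-tale* for L in a class 𝓛 is a finite set D ⊆ L such that no L′ ∈ 𝓛 satisfies D ⊆ L′ ⊊ L.

**Theorem 1.** (Angluin, 1980) *If some learner, computable or not, identifies all members of 𝓛, then every member has a tell-tale in 𝓛.*

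A *limit point* is a member that is the union of a strictly increasing infinite chain of members. It has no tell-tale.

**Definition 2.** (Wright, 1989; Motoki et al., 1991) A class has *infinite elasticity* if there are objects $s_0,s_1,\dots$ and members $L_0,L_1,\dots$ such that each $L_n$ contains $s_0,\dots,s_{n-1}$ but not $s_n$. Otherwise it has *finite elasticity*.

Finite elasticity has the following consequence.

> (∗) Every set X has a finite subset F such that each member of the class containing F contains X.

Otherwise we could keep choosing a member $L_n\not\supseteq X$ that contains $s_0,\dots,s_{n-1}$, followed by some $s_n\in X\setminus L_n$.

The next lemma is essentially Costa Florêncio's result with the necessary hypothesis added. We include a proof along the lines of (Shinohara, 1994).

**Lemma 1.** *The languages of lexicalized well-formed grammars with at most m productions have finite elasticity.*

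*Proof.* Well-formedness ensures that gluing never identifies two nodes of one copy of a rule. Together with lexicalization, this shows that a rule used to derive H has no more nodes or hyperedges than H. With nonterminal names drawn from a fixed set of m names, only finitely many well-formed rules meet any such bound.

Suppose each $L(G_n)$ contains $H_0,\dots,H_{n-1}$ but not $H_n$. Remove useless productions and number the remaining ones. Pass to a subsequence in which the number of rules is constant and each rule either is constant or has its total number of nodes and hyperedges tending to infinity. The axiom is constant, since it is used to derive $H_0$.

The constant rules form a grammar G\*. For fixed j and large n, a derivation of $H_j$ in $G_n$ uses only constant rules. Thus L(G\*) contains every $H_j$. This contradicts $H_n\notin L(G_n)\supseteq L(G^*)$. □

## 4. Learnable classes

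Without well-formedness, an example does not bound the rules that derive it. For an unambiguous grammar, however, the *number* of examples of each size depends only on the skeleton. We show that such counting functions cannot approach a limit strictly from below.

**Lemma 2.** *Let $\Gamma_1,\Gamma_2,\dots$ be skeletons with at most m productions, and let c: ℕ → ℕ. Suppose that for each s we have $c_{\Gamma_n}(s)=c(s)$ for all large n. Then some n satisfies $c_{\Gamma_n}(s)\ge c(s)$ for all s.*

*Proof.* We may assume that c is not identically zero and that every $\Gamma_n$ has a derivation tree. Delete the productions that occur in no derivation tree, number the others, and name the nonterminals from a fixed set of m names. For counting purposes, a rule is described by its left-hand side, its weight and the multiplicity of each nonterminal in it. Let $d_n(p)$ be the least weight of a derivation tree of $\Gamma_n$ that uses rule p.

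Pass to a subsequence in which the number of rules and their left-hand sides are constant, and in which every weight, every multiplicity and every $d_n(p)$ is constant or strictly increasing. Call p *persistent* if $d_n(p)$ is a constant d(p). The axiom is persistent, and every persistent rule has constant weight.

Let $\Delta_n$ consist of the persistent rules of $\Gamma_n$. For fixed s and large n, all derivation trees of weight s use only these rules. Therefore

$$c_{\Delta_n}(s)=c(s)\quad\text{for all large } n. \tag{1}$$

Call (p, A) *growing* if p is persistent and the multiplicity $\mu_n$ of A in p increases. After discarding finitely many n, we may assume that

- each persistent p occurs in a derivation tree of $\Delta_n$ of weight d(p), and
- $\mu_n>d(p)$ for each growing pair (p, A).

In such a tree, at least $\mu_n-d(p)$ of the A-subtrees directly below an occurrence of p have weight zero. So A has a tree of weight zero in every $\Delta_n$.

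It follows that, for n′ ≥ n, the trees of each nonterminal in $\Delta_n$ embed in those of $\Delta_{n'}$ with weights preserved. We simply fill the additional nonterminal occurrences with fixed trees of weight zero.

We claim that if (p, A) is growing, then A has exactly one tree in each $\Delta_n$. Otherwise it has a tree $t_0$ of weight zero and a different tree $t_1$, of some weight e. By the embedding, the same holds in every later $\Delta_{n'}$.

Take a derivation tree of $\Delta_{n'}$ of weight d(p) that uses p. Directly below one occurrence of p, replace all A-subtrees of weight zero by $t_0$, and then replace any one of them by $t_1$. This gives at least $\mu_{n'}-d(p)$ different derivation trees of weight d(p)+e. Since $\mu_{n'}$ tends to infinity, this contradicts (1).

By the claim, deleting the occurrences of A from p, for all growing pairs, induces a weight-preserving bijection on derivation trees. After this deletion the rules no longer depend on n. All the functions $c_{\Delta_n}$ are therefore equal, and by (1) they equal c. Finally, $c_{\Gamma_n}\ge c_{\Delta_n}$. □

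**Theorem 2.** *For every m, one computable learner identifies the language of every grammar with at most m productions that is*

*(a) unambiguous and finitary, or*

*(b) lexicalized and well-formed.*

*Proof.* Enumerate the finitary grammars with at most m productions as $G_1,G_2,\dots$. Let G be one of them, let L = L(G), and let $c_L(s)$ count the members of L of size s. Call a number b *unsafe* for G if one of the following exists:

1. a finitary skeleton Γ with at most m productions such that $c_\Gamma(s)=c_L(s)$ for all s ≤ b, and $c_\Gamma(s)<c_L(s)$ for some s;
2. a grammar G′ of kind (b) with at most m productions such that $L^{\le b}\subseteq L(G')$ and $L\not\subseteq L(G')$.

Only finitely many numbers are unsafe. For condition 1 this follows from Lemma 2, and for condition 2 from Lemma 1 and (∗). Let b(G) be the least safe number.

Unsafety is semi-decidable, uniformly in G and b. Let $b_n(G)$ be the least number not listed as unsafe after n steps of an enumeration of the unsafe numbers. It is computable and equals b(G) for large n.

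After n examples, forming a set $D_n$, the learner outputs the first G among $G_1,\dots,G_n$ such that

$$L(G)^{\le b_n(G)}\subseteq D_n\subseteq L(G).$$

If there is none, it outputs $G_1$.

Let K be the target language. A fixed G passes this test for all large n if

$$L(G)^{\le b(G)}\subseteq K\subseteq L(G), \tag{2}$$

and fails it for all large n otherwise. The target grammar satisfies (2), so the learner converges to the first G that satisfies (2).

Suppose K ≠ L(G). Then K is a proper subset of L(G) that agrees with it up to size b(G). In case (a), the skeleton of the target grammar counts the members of K, so it satisfies condition 1. In case (b), the target grammar satisfies condition 2. Both contradict the safety of b(G). □

For case (a), the proof uses only that yields are computable and that the size of a yield is the weight of its tree. It therefore also identifies the unambiguous non-deleting multiple context-free grammars with at most m rules, with no bound on fan-out.

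Ambiguous grammars become learnable when the data reveal how many derivations there are. The derivations themselves are not needed. Let $L^\#(G)$ consist of the pairs (H, i) such that i ≥ 1 and H has at least i derivation trees.

**Corollary 1.** *For every m, the sets $L^\#(G)$, where G is finitary and has at most m productions, are identifiable.*

*Proof.* Give (H, i) the size of H. Then the skeleton of G counts the members of $L^\#(G)$. Repeat the proof of Theorem 2 with $L^\#$ in place of L, using condition 1 alone. □

## 5. Unlearnable classes

In the examples of this section, all terminal labels have rank two. We begin with a direct counterexample that uses only repeated attachment nodes.

**Proposition 1.** *The languages of 1-HR grammars with three productions have a limit point, even if every production has distinct external nodes.*

*Proof.* Take a deterministic finite automaton over {a, b} with states Q, initial state $q_0$ and transition function δ. The nonterminal S has one tentacle for each state. It has three more, which pass nodes u, v, w unchanged down the derivation.

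- The axiom has nodes u, v, w and one S-hyperedge. Its tentacle q goes to v if q is accepting, and to u otherwise.
- For each x ∈ {a, b}, a production has an x-edge from u to v and one S-hyperedge, whose tentacle q goes to the external node δ(q, x).
- The last production has a c-edge from the external node $q_0$ to w.

The productions have no internal nodes. The derivation $x_1\cdots x_n c$ yields n parallel edges from u to v and one c-edge. By induction on n, the c-edge leaves v if the automaton accepts $x_n\cdots x_1$, and leaves u otherwise.

Use automata for $\{ba^i:1\le i\le n\}$, for n = 1, 2, …, and for $ba^+$. None accepts a word $a^ib^j$, so each of the grammars generates all the graphs of this form whose c-edge leaves u. The remaining graphs correspond to the accepted words. The first languages thus increase strictly, and their union is the last. □

The example shows which step of (Costa Florêncio, 2009) needs well-formedness. The derivation trees of that paper display right-hand sides. Here one graph has such trees with arbitrarily large ranks, so the relation between graphs and trees is not finite-valued.

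### 5.1. Local grammars

We now show that a production can inspect any bounded part of the derivation tree around it, at no cost in productions.

The *R-view* of a position is the part of the tree within distance R of it. It records the rules and child numbers, and marks the position itself. Once ranks are chosen for the nonterminals of a skeleton, a hypergraph *fits* a rule if it has the prescribed labels and the appropriate length of external sequence.

**Definition 3.** A *local grammar* consists of a skeleton, ranks for its nonterminals, a radius R, and a hypergraph ρ(ν) for each R-view ν. This hypergraph must have at least one node and fit the rule at the marked position. Yields are defined as before, using ρ(ν) at each position with view ν.

**Lemma 3.** *From a local grammar one can construct an ordinary grammar with the same skeleton and the same yield on every derivation tree.*

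*Proof.* We first reduce the choice of ρ(ν) to identifying nodes. Let N bound the number of nodes of every ρ(ν). For each rule p, take a hypergraph $B_p$ that fits p, in which all attachment nodes and external nodes are pairwise distinct, and which has N further isolated nodes.

If ν has rule p at its marked position, then ρ(ν) is a quotient of $B_p$. Choose a representative of each class, and let $h_\nu(x)$ be the representative of the node x. It suffices to arrange that each x is identified with $h_\nu(x)$, with no further identifications or surviving extra nodes.

*Tours.* A position has *side* 0 towards its parent, unless it is the root, and side i towards its i-th child. Its *tour* traverses its R-view depth first, taking sides in numerical order, and returns to the start. The tour is recorded as

$$p_0,(j_1,p_1),\dots,(j_s,p_s),$$

which lists the starting rule and, after each move, the side of arrival and the rule found. A *log* is a nonempty prefix of the record of some tour in some derivation tree. There are finitely many logs, and they can be computed from the skeleton.

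A log determines whether the tour is complete. A complete log ends with the rule $p_0$ and determines the view. An incomplete log determines the side by which the tour leaves next.

*Construction.* Let Q be the set of pairs (x, ℓ), where ℓ is an incomplete log and x is a node of $B_{p_0}$ for its starting rule $p_0$. For each side j of p and each q ∈ Q, add nodes in(j, q) and out(j, q) to $B_p$. The original nodes are called *old*.

Extend the attachment sequence of the i-th nonterminal hyperedge by all nodes out(i, q), followed by all nodes in(i, q), in a fixed order of Q. Extend the external sequence of a production by all in(0, q), followed by all out(0, q). Gluing now pairs each out-node with the corresponding in-node of the neighbouring position.

For a log ℓ that starts with $p_0$ and ends with p, and an old node x of $B_{p_0}$, define a node target(x, ℓ) of the extended $B_p$:

- if ℓ is complete and determines the view ν, it is $h_\nu(x)$;
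- if the tour leaves next by side j, it is out(j, (x, ℓ)).

The new right-hand side of p is obtained by two kinds of identification.

- (A) Identify each old node x with target(x, p), where p denotes the log of length one. Omit this if p occurs in no derivation tree.
- (B) Identify in(j, (x, ℓ)) with target(x, ℓ′) if ℓ′ = ℓ, (j, p) is a log. Otherwise identify it with a fixed old node.

*Correctness.* Fix a derivation tree. Identifications can be made in any order, so first glue the new tentacles. Call each resulting pair of an in-node and an out-node a *message*.

Rule (B) gives each message exactly one successor, which is an old node or a message with a longer log. The messages therefore form a forest whose roots are old nodes. Thus (B) absorbs every message into an old node and identifies no two old nodes.

At a position with view ν, the chain of successors starting at target(x, p) follows the actual tour. It ends at $h_\nu(x)$ in the same copy of $B_p$. So (A) identifies precisely each x with $h_\nu(x)$, which turns this copy into ρ(ν). Gluing the old tentacles then produces the required yield. □

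**Lemma 4.** *Let every production of G have a node, and let $\tau_0$ be a derivation tree. Let H be a terminal hypergraph with at least one node, no external nodes, and the same content as $G(\tau_0)$. Some grammar with the skeleton of G yields H on $\tau_0$ and G(τ) on every other tree τ.*

*Proof.* We define a local grammar. Let R be the number of positions of $\tau_0$. A view that occurs in $\tau_0$ displays the whole tree, so it occurs at one position of $\tau_0$ and in no other tree. Raise every nonterminal rank by the number of nodes of H.

For views in $\tau_0$, use the node set of H. The new tentacles of each nonterminal hyperedge list this set in a fixed order, as do the new external nodes of a production. All old nonterminal tentacles and old external nodes go to one fixed node of H. Distribute the hyperedges of H over the positions according to the labels their rules require. Gluing yields H.

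For any other view, use the right-hand side from G. In a production, let all new external nodes equal one original node. For each nonterminal hyperedge, add one fresh node and attach all its new tentacles there. Gluing absorbs this fresh node into one node of the child and changes nothing else.

Now apply Lemma 3. □

The productions of the new grammar again have nodes, so the lemma can be applied repeatedly.

### 5.2. Tell-tales and ambiguity

Call two different members of a language *twins* if they have the same content.

**Theorem 3.** *A k-HR language has a tell-tale in the class of k-HR languages if and only if only finitely many of its members have twins.*

*Proof.* Suppose infinitely many members of L have twins, and let D ⊆ L be finite. Choose H ∉ D, of positive size, with a twin H′. By Lemma 4 we can change the yield of each of the finitely many derivation trees of H to H′. The skeleton is unchanged, so L ∖ {H} is a k-HR language. It contains D, so D is not a tell-tale.

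For the converse, take any k-HR skeleton. Give its nonterminals rank zero, give each terminal tentacle its own node, and use no other nodes. This produces a lexicalized well-formed grammar whose hypergraphs correspond exactly to the contents generated by the skeleton. By Lemma 1, the sets of contents of k-HR languages have finite elasticity.

By (∗), L therefore has a finite subset D such that every k-HR language containing D realizes all contents of L. Add to D the finitely many members that have twins. If L′ is k-HR and D ⊆ L′ ⊆ L, then L′ also contains every member of L without a twin, since it realizes that member's content. Hence L′ = L. □

The bound on productions in Theorem 2(a) is necessary, because every finite language has an unambiguous grammar. The other two hypotheses are necessary as well, and the theorem cannot be obtained from finite elasticity.

**Corollary 2.** *The following hold already for grammars with two productions.*

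1. *The 1-HR grammars in which at most one hypergraph has two derivation trees, and none has more, do not form an identifiable class. This holds even if they generate only string graphs.*
2. *The unambiguous grammars do not form an identifiable class if they are not required to be finitary.*
3. *The languages of unambiguous 1-HR grammars have infinite elasticity.*

*Proof.* (1) Let L consist of the string graphs generated by the unambiguous grammar S → fSS | a. Every H ∈ L with at least two f-edges has a twin H′. One application of Lemma 4 gives a grammar for L ∖ {H} in which H′ has two trees and every other member has one. So L has no tell-tale in the class.

(2) Use the skeleton S → S | ε, with S of rank zero and a single S-hyperedge as axiom. With one node in each production, it generates the set L of all nonempty edgeless graphs unambiguously. With two nodes in each production, it generates those with 2, 4, 6, … nodes. Change the first n yields of the latter grammar to the edgeless graphs with 1, …, n nodes. The result is unambiguous and generates a proper subset of L. Every finite subset of L lies in one of these languages.

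(3) Start with the string graphs $s_n=f^na$, generated by S → fS | a. Obtain $L_n$ by changing $s_n$ to the one-node graph with the same content. Different trees still have different contents, so the grammar is unambiguous. It generates $s_0,\dots,s_{n-1}$ but not $s_n$. □

### 5.3. Two productions

For w ∈ {0,1}⁺ of length n, let ⟨w⟩ be the following graph. It has a path of n a-edges between nodes u and v. The i-th edge points towards v if the i-th letter of w is 0, and towards u otherwise. At u there are also 11n−6 loops labelled f and 10n−5 loops labelled a. The loops distinguish u, so ⟨w⟩ determines w.

**Theorem 4.** *There is a fixed graph language J, containing no graph ⟨w⟩, with the following property. From a context-free grammar for any C ⊆ {0,1}⁺ one can construct an HR grammar for*

$$J\cup\{\langle w\rangle:w\in C\}$$

*whose skeleton is S → fSS | a and whose axiom has a single hyperedge. This grammar is 1-HR if f ≠ a, and 2-HR if f = a.*

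*Proof.* Take a grammar for C in Chomsky normal form, with nonterminals 1, …, B. We make its parse trees locally checkable over an alphabet independent of B, encode them as binary trees, and apply Lemma 3.

*Marked trees.* A *marked tree* is a full binary tree whose leaves carry letters and whose vertices each carry two bits, *cut* and *count*. There are twelve kinds of vertex: four inner kinds and eight leaf kinds. Removing the edge above each cut vertex divides the tree into *blocks*. The *value* of a block is the number of count bits set in it.

A cut vertex z is *good* if both of the following hold.

- Its block, and each block directly below that block, has fewer than 2B vertices.
- Its block can be labelled by nonterminals so that every vertex, with its children or its letter, matches a production. The label of z must be the start symbol if z is the root, and the value of its block otherwise. A child outside the block counts as labelled by the value of its own block.

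A marked tree is *valid* if its root is cut and all its cut vertices are good. The labellings of the blocks of a valid tree combine into a parse tree, so its frontier belongs to C.

Conversely, take a parse tree and process it from the leaves upwards. Cut at a vertex as soon as at least B vertices of its subtree remain unassigned to blocks, and finally cut at the root. Every block has at most 2(B−1)+1 vertices. Every block other than the root block has at least B vertices, so its count bits can record the nonterminal at its top. Thus C is exactly the set of frontiers of valid trees.

*Encoding.* Below the axiom, the derivation trees of our skeleton are the binary trees with inner symbol f and leaf symbol a. Fourteen of them have four inner vertices. Assign different ones, $t_\sigma$, to the twelve kinds σ. For leaves and inner vertices respectively, put

$$\mathrm{code}(\sigma)=f(t_\sigma,a),\qquad \mathrm{code}(\sigma(y,z))=f\big(t_\sigma,f(\mathrm{code}(y),\mathrm{code}(z))\big).$$

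In any binary tree, call a position a *head of kind σ* if its left subtree is $t_\sigma$. In a code, the heads are exactly the roots of the codes of subtrees. Indeed, the left subtree of any other inner position has fewer than four or more than four inner vertices.

Impose the following tests.

- The axiom checks that its child is a head with the cut bit set.
- A head of a leaf kind checks that its right child is a leaf. A head of an inner kind checks that its right child has two heads as children.
- A head with the cut bit set decodes the marked tree to depth 4B below it and checks that it is good. It fails if decoding is impossible.

Each test depends only on a view of radius 8B+10. By induction from the root, the first two tests force the tree to be a code. So all tests succeed exactly on the codes of valid marked trees.

*The local grammar.* Give S rank four, with external nodes (x, y, u, v).

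- The axiom has two nodes and the hyperedge S(u, v, u, v).
- An inner position has a fresh node z, hyperedges S(x, z, u, v) and S(z, y, u, v), and an f-loop at u.
- A leaf that is the right child of a head of a leaf kind has an a-edge between x and y. The edge runs from x to y if the letter of that kind is 0, and from y to x otherwise.
- Any other leaf has x = y and an a-loop at u.

In addition, every position at which a test fails identifies u with v.

Let P(τ) be the yield without this last provision. It is a path from u to v, possibly of length zero, with loops at u. Let P°(τ) result from identifying u and v. Neither graph depends on C. Define J as the set of all P°(τ). Every node of a graph in J has even degree, whereas v has degree one in ⟨w⟩. So J contains no ⟨w⟩.

The code of a marked tree with n leaves has 5n+6(n−1) inner positions and 6n+5(n−1) leaves. Exactly n of these leaves produce path edges. Hence P(τ) = ⟨w⟩ whenever τ encodes a marked tree with frontier w.

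The local grammar yields P(τ) if τ encodes a valid tree, and P°(τ) otherwise. It therefore generates exactly the graphs ⟨w⟩ with w ∈ C, together with a subset of J.

This subset is all of J. If τ encodes a valid tree, clear the cut bit of its root. The resulting code τ′ fails the first test, and P°(τ′) = P°(τ). Lemma 3 now gives the required grammar. □

The two-production 1-HR languages thus contain a copy of the context-free subsets of {0,1}⁺, ordered by inclusion, with all its limit points. It is undecidable whether a context-free grammar generates {0,1}⁺, so we also obtain the following.

**Corollary 3.** *Equivalence is undecidable for 1-HR grammars with two productions, even when one of the two grammars is fixed.*

The number two is optimal, since a grammar with one production has at most one derivation tree.
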